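\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\SW}{\mathit{SW}}
\newcommand{\p}{\mathbf{p}}

\title{Electronic markets with limited supply:\\ approximately efficient price competition through randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study price competition in which each seller offers one product in limited supply and buyers arrive one at a time. Borodin and Rakheja asked when this game has pure equilibria, how efficient its equilibria are, and whether a good order of the buyers can help. We show that in general no order does. There is a market with $m$ submodular buyers, single copies and small production costs in which every mixed Nash equilibrium loses a factor of at least $m/5$, under every fixed or random order that is independent of the prices.

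Two kinds of randomization, neither using any knowledge of the buyers, reduce the loss to a constant. First, if single-copy sellers without costs and submodular buyers with known valuations arrive together in uniformly random order, the price of anarchy is below $12.7$, even for coarse correlated equilibria. The same bound holds when sellers reprice for every buyer and can conceal their own arrival. In that game it only doubles if valuations are independent and revealed on arrival. Second, a platform that charges a listing fee, randomly rescales markups and pays sellers by a fixed formula obtains a $1/2-\epsilon$ fraction of the optimal welfare in every mixed Nash equilibrium, up to an arbitrarily small additive loss. This holds for XOS buyers with independent private valuations, any supplies and any publicly known costs, and $1/2$ is best possible. Under this rule pure equilibria exist for arbitrary monotone valuations whenever all sellers have one copy or all have unlimited supply.
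\end{abstract}

\section{Introduction}

When goods are scarce and every seller picks her own price, do the goods reach the buyers who value them most? On an electronic platform, sellers post prices, and buyers come one after another and take their favourite bundle from what is left. If a benevolent planner with a prior chose the prices, this procedure would achieve half of the optimal welfare for submodular buyers \cite{FGL}. In practice the prices are chosen by sellers who care only about profit, and the platform may know much less about the buyers than they do.

Babaioff, Nisan and Paes Leme \cite{BNP} modelled this as a game among the sellers. With one submodular buyer and no costs, pure equilibria exist and are efficient. Borodin and Rakheja \cite{BR} introduced $m$ submodular buyers. For unlimited supply and no costs they proved that pure equilibria, when they exist, lose at most the harmonic number $H_m$. For limited supply they found that even approximate pure equilibria can fail to exist, and they identified this setting as the most challenging one. They asked for conditions under which equilibria exist, for bounds on the prices of anarchy and stability, and whether some ``best order'' of the buyers always yields an equilibrium.

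We show that ordering the buyers guarantees neither existence nor efficiency. The inefficiency we find differs from the one behind the $H_m$ bound, where a seller restricts her sales. Here sellers sell too cheaply. Each would like to keep her item for a valuable buyer, but doing so would change the earlier purchases and release a competing item.

Our main results show that a platform can overcome this while knowing nothing about the buyers. For submodular buyers and single copies, it is enough that the \emph{sellers} arrive at random. A fee and random markups achieve more: pure equilibria return in both settings of \cite{BR}, and self-interested sellers essentially match the guarantee of the benevolent planner.

\section{Related results}

The closest work is \cite{BR}, together with the single buyer results of \cite{BNP}. Lev et al.\ \cite{LOBR} let sellers own several items, Borodin, Lev and Strangway \cite{BLS} add a budget, and Babaioff, Paes Leme and Sivan \cite{BPS} study best response dynamics. These three papers have one buyer. Caragiannis et al.\ \cite{Car} consider many buyers who each choose one vendor, without supply limits. We are not aware of an earlier constant welfare guarantee for price competition with several submodular buyers and limited supply.

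Much more is known when prices are chosen centrally. Feldman, Gravin and Lucier \cite{FGL} obtain the optimal ratio $1/2$ for XOS buyers with known independent distributions. D\"utting et al.\ \cite{DKLRS} approach it from samples, using prices at which each item sells with probability about one half, as in the median rule of Samuel-Cahn \cite{SC}. Chawla et al.\ \cite{CDHW} treat multiple copies, and Cohen \cite{Coh} treats stationary two-sided markets. In these papers the prices need not be best responses of the sellers. Our resampled benchmark and Lemma~\ref{lem:fgl} follow \cite{FGL}, and our fee is designed to make a version of the median condition hold in equilibrium.

Several other ideas have precedents. Swinkels \cite{Swi} and Feldman et al.\ \cite{FILRS} use randomly absent bidders to make individuals negligible in large auctions. Our markets need not be large. We use absence as a type that a seller can imitate, in the spirit of reputation arguments \cite{KrW}. The resulting proof is a smoothness argument related to those of Vetta \cite{Vet} and of Syrgkanis and Tardos \cite{ST}, whose randomized first-price deviation we adapt. A fee proportional to a self-declared price is known as a Harberger tax \cite{PW}, and the profit function it produces here resembles a scoring rule for the median. That heterogeneity can make profits well behaved is a theme of Caplin and Nalebuff \cite{CN} and, for multiplicative heterogeneity, of Grandmont \cite{Gra}. Finally, an uninformed designer can ask informed players to report whole distributions \cite{ACM}. Under our rule each seller only names a price for her own product.

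\section{Preliminaries and Summary of Results}

The sellers are $N=[n]$ and the buyers are $M=[m]$. Seller $i$ has $k_i\le m$ copies of item $i$ and incurs a publicly known cost $c_i\ge0$ for each copy sold. Buyer $j$ wants at most one copy of each item. His valuation $v_j\colon 2^N\to[0,V]$ is monotone, with $v_j(\emptyset)=0$. We write $v(i|S)=v(S\cup\{i\})-v(S)$ and $c(S)=\sum_{i\in S}c_i$. A valuation is \emph{submodular} if $v(i|S)$ does not increase as $S$ grows. It is \emph{XOS} if every set $O$ has \emph{supporting weights} $x_i\ge0$, $i\in O$, with $x(O)=v(O)$ and $x(T)\le v(T)$ for all $T\subseteq O$. Submodular valuations are XOS, as one sees by taking marginal values along any ordering of $O$.

Valuations are \emph{known} if they are fixed. They are \emph{Bayesian} if they are drawn independently from finitely supported distributions, which includes the known case.

In the \emph{basic game} of \cite{BR}, each seller posts one nonnegative price. The buyers then come in a fixed order, or in a random order independent of prices and valuations. Each takes a bundle $S_j$ of available items that maximizes value minus price. Ties go to the larger bundle, and then to the bundle containing the smallest item on which the two differ.

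We write $\SW$ for the expectation of $\sum_j (v_j(S_j)-c(S_j))$, and $\OPT$ for the expected maximum of this sum over all allocations that respect the supplies. An \emph{$\eta$-coarse correlated equilibrium} ($\eta$-CCE) is a distribution over strategy profiles, independent of the other randomness in the market, in which no seller gains more than $\eta$ in expected profit by switching to a fixed strategy. Pure and mixed Nash equilibria are $0$-CCE. The \emph{price of anarchy} is the worst ratio $\OPT/\SW$ over the equilibria under discussion.

\begin{observation}\label{obs:decline}
If a buyer declines item $i$, he chooses the same bundle when $i$ is withdrawn or made more expensive.
\end{observation}
\begin{proof}
His bundle keeps its utility, no other bundle improves, and ties are broken by a fixed order on bundles.
\end{proof}

We divide $\OPT$ among the items as in \cite{FGL}. For each buyer $j$, draw a fresh valuation profile and replace its $j$th entry by $v_j$. Let $O_j$ be the bundle of $j$ in an optimal allocation for this profile, selected by a fixed rule. For $i\in O_j$, let $x_{ij}$ be the supporting weights of $v_j$ for $O_j$, and let $y_{ij}=x_{ij}-c_i$. For $i\notin O_j$ put $x_{ij}=y_{ij}=0$. With known valuations, $(O_j)_j$ is simply an optimal allocation.

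\begin{observation}\label{obs:y}
We have $y_{ij}\ge0$, $\sum_{i,j}\E[y_{ij}]=\OPT$ and $\sum_j\Pr[i\in O_j]\le k_i$. The tuples $(v_j,O_j,(x_{ij})_i)$ are independent across buyers.
\end{observation}
\begin{proof}
Since $v_j(O_j\setminus\{i\})\ge v_j(O_j)-x_{ij}$, dropping an item with $x_{ij}<c_i$ would improve an optimal allocation. The two sums follow because each resampled profile has the distribution of the true one. Independence holds by construction.
\end{proof}

\subsection{Summary of results}

Section~\ref{sec:order} concerns the basic game with single copies. It answers the best order question in the negative. It also gives a market, with costs, in which even the best mixed equilibrium under the best order loses a factor $\Omega(m)$. A general constant guarantee therefore requires some change to the protocol.

Section~\ref{sec:arrival} changes only the times at which sellers open. For submodular buyers, single copies and no costs, we prove a constant price of anarchy when these times are independent and sufficiently uncertain. If each seller is simply absent with probability $\epsilon\le1/2$, the worst-case price of anarchy with fixed prices and known valuations is $\Theta(1/\epsilon)$.

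Section~\ref{sec:fee} instead changes the payments. It gives pure equilibria when all $k_i=1$ or all $k_i=m$, and essentially half of the optimal welfare for Bayesian XOS buyers with any supplies and costs. Sellers who observe only their own prices and sales can reach this welfare, on average over time, by a simple update rule. Appendix~\ref{app:budget} treats buyers with budgets.

The next example shows the difficulty. Even a market clearing pure equilibrium without costs can be arbitrarily inefficient.

\begin{example}\label{ex:trap}
There are three single-copy items without costs. Buyer 1 comes first, and $L\ge2$.
\begin{center}
\begin{tabular}{c|ccccccc}
sets & 1 & 2 & 3 & 1, 2 & 1, 3 & 2, 3 & 1, 2, 3\\ \hline
$v_1$ & 2 & 2 & 4 & 4 & 4 & 4 & 4\\
$v_2$ & $L$ & $L$ & 2 & $L$ & $L+2$ & $L+2$ & $L+2$
\end{tabular}
\end{center}
Both valuations are submodular. The pricing $(1,1,2)$ is a pure equilibrium that sells every item. Its welfare is $6$, while $\OPT=L+4$.
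\end{example}
\begin{proof}
Buyer 1 takes $\{1,2\}$ and buyer 2 takes $\{3\}$, so nobody gains by lowering a price. If seller 1 raises hers, buyer 1 switches to $\{3\}$ and buyer 2 takes the cheaper item 2, which leaves item 1 unsold. Seller 2 is symmetric. If seller 3 raises her price, nobody buys from her.
\end{proof}

\section{No order of the buyers guarantees existence or efficiency}\label{sec:order}

In this section we consider the basic game with all $k_i=1$. The existence question is settled by combining the first example of \cite{BR} with its mirror image.

\begin{example}\label{ex:noorder}
On a pair of items without costs, let $A$ value sets of size $0,1,2$ at $0,16,32$, and let $B$ value them at $0,30,45$. Take two pairs. Buyer 1 has $A$ on the first pair and $B$ on the second, buyer 2 has the reverse, and values add across pairs. Under either order, at every pricing, some seller can gain at least $7$.
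\end{example}
\begin{proof}
Suppose not, and consider the pair on which the first buyer has $A$. Both its items are sold, since the price $16$ always sells. They cannot both cost more than $16$, since then at most one is sold. So one costs at most $16$. The other seller could then sell at $30$, and hence asks more than $23$. But now the cheaper item could be sold at $23$, a gain of at least $7$.
\end{proof}

One might still hope that some order has a good mixed equilibrium. The following theorem rules this out. We prove it using Observation~\ref{obs:bertrand} and Lemma~\ref{lem:trap}.

\begin{theorem}\label{thm:order}
For every $m\ge2$ there is a market with $m$ known submodular buyers, single copies and $c(N)\le\OPT/m$ such that, for every distribution over orders of the buyers, every mixed Nash equilibrium has $\SW\le5\,\OPT/m$. Equilibria exist in this market for every fixed order and for the uniformly random order.
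\end{theorem}

Let $L=4m^2$. The market has one submarket for each buyer $h$, and valuations add across submarkets. Submarket $h$ has two items $a<b$ of cost $0$ and, for each $j\ne h$, two items $d_j<d'_j$ of cost $2$. In it, buyer $h$ values a set $S$ at $L\cdot\one[S\cap\{a,b\}\ne\emptyset]$, and buyer $j\ne h$ values it at
\[
2\cdot\one[S\cap\{a,d_j,d'_j\}\ne\emptyset]+2\cdot\one[S\cap\{b,d_j,d'_j\}\ne\emptyset].
\]
These are coverage functions, so they are submodular. A buyer's choice, including his tie-breaking, is made separately in each submarket. Let $\rho_h$ be the probability that $h$ comes first.

We start with the usual Bertrand argument.

\begin{observation}\label{obs:bertrand}
Suppose sellers $i$ and $i'$ have positive profit in a mixed Nash equilibrium, and let $s\ge0$. Suppose that, almost surely, $i$ sells at a price above $s$ only if $p_i\le p_{i'}$, and $i'$ sells at a price above $s$ only if $p_{i'}<p_i$. Then $p_i,p_{i'}\le s$ almost surely.
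\end{observation}
\begin{proof}
Almost every price used by either seller earns her equilibrium profit. It is therefore at most $V$, and it sells with probability at least some constant $\gamma>0$. Let $H$ be the larger of the two essential suprema of the prices, and suppose $H>s$. A seller with supremum $H$ uses prices arbitrarily close to $H$, and her rival's price is at least each of these with probability at least $\gamma$. So the rival has an atom at $H$. Applying the same argument to the rival shows that both have atoms at $H$. But $i'$ almost never sells at price $H$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:trap}
In every mixed Nash equilibrium, buyer $h$ obtains $a$ or $b$ in submarket $h$ with probability at most $4\rho_h$.
\end{lemma}
\begin{proof}
Write $\rho=\rho_h$ and assume $\rho<1$. Statements about equilibrium play hold almost surely.

\emph{All prices are positive.} No item is sold below cost, since a price at which this can happen earns negative profit. A free item is taken by the first buyer, so every $d_j$ and $d'_j$ has a positive price. If $\Pr[p_b>q]>0$ for some $q\in(0,1)$, then $a$ sells at price $q$ on that event, to $h$ at the latest. Otherwise $b$ is free, and $a$ sells at price $1$ whenever $h$ is not first. So $a$, and likewise $b$, has positive profit and a positive price.

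For $j\ne h$, let $r_j$ be the lower of the prices of $d_j$ and $d'_j$. Let $u_j$ be the best utility that $j$ can get from the part of $\{a,b\}$ available when he arrives. The prices of $d_j$ and $d'_j$ do not affect $u_j$ and are independent of it. Since prices are positive, $j$ either takes a subset of $\{a,b\}$, with utility $u_j$, or takes only the cheaper of $d_j,d'_j$, with utility $4-r_j$. Either of $a,b$ alone gives him less than $2$. Hence $u_j\ge2$ exactly when both are available and $p_a+p_b\le2$.

\emph{We may assume $r_j\ge2$ for all $j$.} Suppose $\Pr[r_j<2]>0$. Nothing is sold below cost, so independence gives $u_j>2$ almost surely. Then $j$ almost surely takes $\{a,b\}$, and the lemma holds.

\emph{Each $j\ne h$ takes both of $a,b$ or neither, and takes both only if $p_a+p_b\le2$.} This follows if $r_j=2$ almost surely or if $u_j\ge2$ almost surely. If neither holds, there is $\gamma>0$ with $\Pr[r_j>2+\gamma]>0$ and $\Pr[u_j<2-\gamma]>0$. Then each of $d_j,d'_j$ can earn positive profit at price $2+\gamma$. Observation~\ref{obs:bertrand} with $s=2$ shows that neither prices above cost, a contradiction.

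\emph{Sellers $a$ and $b$ each earn at least $1-\rho$.} Let $a$ deviate to $q\in(0,1)$. Suppose that $h$ is not first and that $a$ is unsold. Since $h$ declined $a$, item $b$ was available to him at a price $p_b\le q$. So the first buyer took neither item and had utility at most $2$ in this submarket, although $\{a,b\}$ offered $4-q-p_b>2$. This is impossible, so $a$ sells with probability at least $1-\rho$. Let $q$ tend to $1$, and argue in the same way for $b$.

It follows that $p_a,p_b\ge1-\rho$. If either price exceeds $1+\rho$, then $p_a+p_b>2$. In that case only $h$ buys from $\{a,b\}$, and he buys only the cheaper item, with ties going to $a$. Observation~\ref{obs:bertrand} gives $p_a,p_b\le1+\rho$. Each item is therefore sold with probability at least $(1-\rho)/(1+\rho)\ge1-2\rho$. Whenever $h$ takes one of them the other stays unsold, so this happens with probability at most $4\rho$.
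\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
We have $\OPT\ge mL$ and $c(N)=4m(m-1)\le L$. Since $\sum_h\rho_h=1$, Lemma~\ref{lem:trap} gives $\SW\le4L+4m(m-1)\le5L$.

For existence, price every $d_j$ and $d'_j$ at $2$, which leaves their sellers no profitable deviation. Price $a$ and $b$ at $1$ if $\rho_h=0$, and at $0$ if $\rho_h=1$. In both cases the two items are sold, and an item whose price is raised is not. If $\rho=\rho_h\in(0,1/2]$, let both sellers use the distribution function $F(p)=(1-(1-\rho)/p)/\rho$ on $[1-\rho,1]$. A price in this interval earns $p(1-\rho F(p))=1-\rho$, and lower prices earn less. A price $1+s$ earns nothing if $s>\rho$. If $0<s\le\rho$ it earns
\[
(1-\rho)(1+s)F(1-s)=(1-\rho)\frac{(1+s)(\rho-s)}{\rho(1-s)}\le1-\rho,
\]
because $2\rho\le1+s$.
\end{proof}

\section{The case of single copies and sellers who arrive at random}\label{sec:arrival}

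We keep $k_i=1$. A \emph{schedule} gives each buyer $j$ an arrival time $t_j$ and each seller $i$ an opening time $\tau_i\in[0,\infty]$. The times are mutually independent and independent of the valuations, and the $t_j$ are almost surely distinct. Seller $i$ is \emph{open} for buyer $j$ if $\tau_i<t_j$, and only then can she sell to him. Define
\[
\alpha_i(t)=\Pr[\tau_i<t],\qquad w_i(t)=\min\{\alpha_i(t),1-\alpha_i(t)\},\qquad \beta=\min_{i,j}\E[w_i(t_j)].
\]
Thus $\beta$ measures how uncertain it is whether a seller has opened when a buyer comes. The benchmark $\OPT$ ignores the schedule and may give any item to any buyer.

In the \emph{static game}, each seller chooses one price before the schedule is drawn. In the \emph{repricing game}, whenever a buyer arrives, the open sellers who still hold their items act simultaneously. Each either quotes him a price or stays silent. A seller sees her own opening time and the public history. This history consists of all earlier quotes and purchases, and the identities, times and valuations of the buyers so far, including the current one. A seller who has not opened is silent, and others cannot tell this from deliberate silence. Strategies are otherwise unrestricted and may involve arbitrary threats.

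\begin{theorem}\label{thm:arrival}
Suppose every seller has one copy and the buyers are submodular. With known valuations, every $\eta$-CCE of the static game or of the repricing game satisfies
\[
\SW\ \ge\ \frac{\beta}{2}\Bigl(1-\frac1e\Bigr)\OPT-\frac{c(N)+n\eta}{2}.
\]
With Bayesian valuations, every $\eta$-CCE of the repricing game satisfies this bound with $\beta/2$ in place of $\beta$.
\end{theorem}

In Example~\ref{ex:trap}, a seller is deterred by a threat that is never carried out: if she holds back, the valuable buyer will be served by someone else. When her absence is a real possibility, any such threat must be carried out with substantial probability, and then the valuable buyer is served. Lemmas~\ref{lem:closed}, \ref{lem:target} and \ref{lem:open} make this precise.

Fix an $\eta$-CCE. The \emph{run without $i$} uses the same realized strategies, valuations and times as the actual run, except that $\tau_i=\infty$. Let $S_j^{-i}$ be the bundle of buyer $j$ in that run, and put $Y_{ij}=v_j(i|S_j^{-i})$. This quantity depends neither on $\tau_i$ nor on the strategy of $i$. Define
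\[
C_i=\sum_j\E\bigl[(1-\alpha_i(t_j))\,(x_{ij}-Y_{ij})^+\bigr].
\]

\begin{lemma}\label{lem:closed}
$\sum_iC_i\le\SW+c(N)$.
\end{lemma}
\begin{proof}
Fix a realization and a buyer $j$. Let $T$ be the set of items $i\in O_j$ with $\tau_i\ge t_j$ and $x_{ij}>Y_{ij}$. For $i\in T$, the actual run agrees with the run without $i$ up to and including the purchase of $j$. So $v_j(i|S_j)=Y_{ij}$. By monotonicity and submodularity,
\[
\sum_{i\in T}x_{ij}\le v_j(T)\le v_j(S_j\cup T)\le v_j(S_j)+\sum_{i\in T}Y_{ij}.
\]
Hence $v_j(S_j)\ge\sum_i\one[\tau_i\ge t_j](x_{ij}-Y_{ij})^+$. Take expectations, using that $\tau_i$ is independent of $(t_j,x_{ij},Y_{ij})$, and sum over $j$. Finally, $\E\sum_jv_j(S_j)\le\SW+c(N)$.
\end{proof}

Next we give each seller $i$ a \emph{target} $J_i$, which is a buyer or is undefined. Let $\omega_{ij}=w_i(t_j)y_{ij}$. With known valuations, $J_i$ is the buyer with $i\in O_j$, if there is one. With Bayesian valuations, let $\theta_i=\frac12\sum_j\E[\omega_{ij}]$, and let $J_i$ be the first buyer to arrive with $\omega_{ij}>\theta_i$. In both cases $J_i$ does not depend on $\tau_i$. In the repricing game, seller $i$ can recognize her target when he arrives, by drawing the fresh profiles herself.

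\begin{lemma}\label{lem:target}
Let $\Omega=\sum_{i,j}\E[\one[J_i=j]\,\omega_{ij}]$. Then $\Omega\ge\beta\,\OPT$ with known valuations, and $\Omega\ge\beta\,\OPT/2$ with Bayesian valuations.
\end{lemma}
\begin{proof}
Since $t_j$ is independent of $y_{ij}$, Observation~\ref{obs:y} gives $\sum_{i,j}\E[\omega_{ij}]\ge\beta\,\OPT$. With known valuations this sum equals $\Omega$.

For the Bayesian case we use the standard threshold argument (see \cite{KlW}). Fix $i$, and let $P$ be the probability that $J_i$ is defined. The $\omega_{ij}$ are independent across $j$, and $\sum_j\Pr[\omega_{ij}>0]\le1$. The latter implies $\sum_j\E(\omega_{ij}-\theta_i)^+\ge2\theta_i-\theta_i$. A buyer is the target if he alone exceeds $\theta_i$, so
\[
\sum_j\E[\one[J_i=j]\,\omega_{ij}]\ge P\theta_i+\sum_j\E(\omega_{ij}-\theta_i)^+\Pr[\omega_{il}\le\theta_i\ \forall l\ne j]\ge P\theta_i+(1-P)\theta_i=\theta_i.
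\]
Summing over $i$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:open}
If $\Pi_i$ is the expected equilibrium profit of seller $i$, then
\[
\Pi_i+\eta+C_i\ \ge\ (1-1/e)\sum_j\E[\one[J_i=j]\,\omega_{ij}].
\]
\end{lemma}
\begin{proof}
Seller $i$ draws $U$ uniformly from $[0,1]$ and, for target $j$, uses the price $q=c_i+y_{ij}e^{-U}$. In the static game her target is known in advance, and she posts $q$, or $c_i$ if she has no target. In the repricing game she quotes $q$ to her target, if she is open for him, and is silent at all other times. This deviation never makes a loss.

We claim that she sells whenever $J_i=j$, $\tau_i<t_j$ and $q<Y_{ij}$. Suppose her item is still unsold when $j$ arrives. Then the earlier purchases, and the offers of the other sellers to $j$, are those of the run without $i$. In the static game this follows by applying Observation~\ref{obs:decline} to each earlier buyer in turn. In the repricing game it holds because she has been silent and the quotes to $j$ are simultaneous. If $j$ declined $i$, he would choose $S_j^{-i}$, by Observation~\ref{obs:decline}. Adding $i$ to that bundle raises his utility by $Y_{ij}-q>0$, which proves the claim.

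For $y_{ij}>0$, the markup $r=y_{ij}e^{-U}$ has density $1/r$ on $[y_{ij}/e,y_{ij}]$. Therefore
\[
R_{ij}:=\E_U\bigl[r\,\one[c_i+r<Y_{ij}]\bigr]\ \ge\ \min\{Y_{ij}-c_i,y_{ij}\}-y_{ij}/e\ =\ (1-1/e)y_{ij}-(x_{ij}-Y_{ij})^+.
\]
For $y_{ij}=0$ put $R_{ij}=0$. In both cases $R_{ij}\ge0$ and $R_{ij}+(x_{ij}-Y_{ij})^+\ge(1-1/e)y_{ij}$. Since $\tau_i$ is independent of $(J_i,t_j,R_{ij})$, the equilibrium condition gives
\[
\Pi_i+\eta\ \ge\ \sum_j\E\bigl[\one[J_i=j]\,\alpha_i(t_j)\,R_{ij}\bigr].
\]
Add $C_i$, keeping its $j$th term only on the event $J_i=j$. Both $\alpha_i(t_j)$ and $1-\alpha_i(t_j)$ are at least $w_i(t_j)$, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arrival}]
Buyers have nonnegative utility, so $\sum_i\Pi_i\le\SW$. Summing Lemma~\ref{lem:open} over $i$ and using Lemma~\ref{lem:closed} gives $2\SW+c(N)+n\eta\ge(1-1/e)\Omega$. Now apply Lemma~\ref{lem:target}.
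\end{proof}

If all times are uniform on $[0,1]$, then buyers and sellers come in a uniformly random order, and $\beta=1/4$. If $t_j=j$, and $\tau_i$ is $\infty$ with probability $\epsilon\le1/2$ and $0$ otherwise, then $\beta=\epsilon$. This gives the following corollary.

\begin{corollary}\label{cor:arrival}
Consider single copies, no costs and known submodular valuations. In both the static and the repricing game, the price of anarchy over coarse correlated equilibria is at most
\begin{enumerate}
\item $8e/(e-1)<12.7$, if all buyers and sellers arrive at independent uniform times;
\item $2e/((e-1)\epsilon)$, for any fixed order of the buyers, if each seller is independently absent with probability $\epsilon\le1/2$. For $\epsilon=1/2$ this is below $6.4$.
\end{enumerate}
In the repricing game with Bayesian submodular valuations, twice these bounds hold.
\end{corollary}

The static game has mixed $\eta$-equilibria for every $\eta>0$. By Observation~\ref{obs:decline}, an item that sells at some price also sells at every lower price. Rounding markups down to multiples of $\eta$ therefore loses at most $\eta$, and Nash's theorem applies to the resulting finite game. For the same reason, Theorem~\ref{thm:arrival} covers sellers who run no-regret algorithms on this grid.

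The dependence on $\epsilon$ in Corollary~\ref{cor:arrival} is tight up to a constant factor.

\begin{example}
In Example~\ref{ex:trap}, let each seller be absent with probability $\epsilon\le1/4$, and let $L=1/(2\epsilon)$. Then $(1,1,2)$ is a pure equilibrium of the static game with $\OPT/\SW>1/(14\epsilon)$.
\end{example}
\begin{proof}
At these prices every item that is present is sold. A seller who raises her price sells only if another seller is absent, which has probability at most $2\epsilon$. Given that she is present, seller 1 or 2 then earns at most $2\epsilon L=1$, and seller 3 earns at most $8\epsilon\le2$. So no deviation is profitable. Buyer 2 receives item 1 or 2 only when exactly one of the two is absent. Hence $\SW\le6+2\epsilon L=7$.
\end{proof}

\section{Pure equilibria and half of the optimal welfare with a listing fee}\label{sec:fee}

Random arrivals give no guarantee that a pure equilibrium exists, and Theorem~\ref{thm:arrival} requires sellers to know the valuation of the buyer they face. We now return to the timing of the basic game, with every seller open from the start. Supplies are arbitrary, and valuations are Bayesian and hidden from the sellers.

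Let $Z$ be a positive random variable with mean $1$, density $f$ and tail $G(z)=\Pr[Z>z]$. Assume that $f(z)>0$ for every $z>0$ with $G(z)>0$. Let $\delta\in(0,2V]$ be an arbitrarily small minimum markup. The \emph{listing rule} for $(Z,\delta)$ is as follows.
\begin{enumerate}
\item Each seller $i$ names a markup $p_i\ge\delta$ and pays the fee $k_ip_i/2$.
\item The platform draws independent copies $Z_i$ of $Z$, posts the prices $c_i+p_iZ_i$, and collects what the buyers pay.
\item For each copy sold, seller $i$ receives $c_i+p_i\,G(Z_i)/f(Z_i)$.
\end{enumerate}
Buyers see ordinary fixed prices, and the platform uses no information about them. Define $z^*$ by $\E[Z\,\one[Z>z^*]]=1/2$, let $\kappa=\Pr[Z>z^*]$, and let $K=\sum_ik_i$.

\begin{theorem}\label{thm:fee}
The listing rule has the following properties, for all Bayesian valuations and all costs.
\begin{enumerate}
\item A mixed Nash equilibrium exists. If all $k_i=1$, or all $k_i=m$, a pure Nash equilibrium exists.
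\item If the valuations are XOS, every pure or mixed Nash equilibrium has $\SW\ge\kappa\,\OPT-\delta K$.
\item In every pure or mixed Nash equilibrium, the expected profit of seller $i$ is at least $-\delta k_i/2$, and the expected balance of the platform is at least $-\delta K/2$.
\end{enumerate}
\end{theorem}

Two choices of $Z$ are of particular interest. If $Z$ is exponential, then $G=f$, so a seller simply receives her own asking price $c_i+p_i$ for each sale. Here $(1+z^*)e^{-z^*}=1/2$ and $\kappa=e^{-z^*}>0.186$.

For the second choice, fix $\epsilon\in(0,1/2]$. Let $Z^\epsilon$ be uniform on $(0,1)$ with probability $\epsilon$, and uniform on $[1,1/(1-\epsilon))$ otherwise. Its mean is $1$. Since $Z^\epsilon\le1/(1-\epsilon)$, we have $\kappa\ge(1-\epsilon)/2$. Since $\E[Z^\epsilon\,\one[Z^\epsilon>1]]=1-\epsilon/2$, we also have $z^*>1$.

We prove the theorem using Lemmas~\ref{lem:profit}, \ref{lem:fgl} and \ref{lem:master}. Let $\sigma_i\in[0,1]$ be the fraction of the stock of $i$ that is sold. For a profile $\p$ of markups, let $\varphi_i(\p)=\E[Z_i\sigma_i]\in[0,1]$.

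\begin{lemma}\label{lem:profit}
The function $\varphi_i$ is continuous on $(0,\infty)^n$, and $\varphi_i(\p)\le V/p_i$. The expected profit of seller $i$ is
\[
\pi_i(\p)=k_i\int_0^{p_i}\Bigl(\varphi_i(s,\p_{-i})-\frac12\Bigr)ds.
\]
If all sellers have one copy, or all have $m$ copies, then $\pi_i$ is concave in $p_i$.
\end{lemma}
\begin{proof}
Write $q_l=p_lZ_l$ for the posted markups. Then $\varphi_i(\p)$ is the integral of the bounded function $\E[\sigma_i\mid\mathbf q]$, which does not depend on $\p$, against the density $(q_i/p_i)\prod_l f(q_l/p_l)/p_l$. This density is obtained by rescaling the coordinates of a fixed integrable function, so it varies continuously with $\p$ in $L^1$. Hence $\varphi_i$ is continuous. Nothing sells at a price above $V$, so $p_iZ_i\sigma_i\le V$, which gives the upper bound.

Fix $\p_{-i}$, and let $D(q)$ be the expectation of $\sigma_i$ when the posted markup of $i$ is $q$. Her expected receipts net of production cost, per unit of stock, are
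\[
p_i\int_0^\infty D(p_iz)G(z)\,dz=\int_0^\infty D(q)\Pr[p_iZ>q]\,dq=\E\int_0^{p_iZ}D(q)\,dq=\int_0^{p_i}\E[Z\,D(sZ)]\,ds.
\]
The last integrand is $\varphi_i(s,\p_{-i})$. Subtracting the fee gives the formula.

For concavity it now suffices that $D$ is non-increasing. Suppose $k_i=1$ and the item is unsold at some price. Applying Observation~\ref{obs:decline} to each buyer in turn shows that it is unsold at every higher price. If instead all sellers have $m$ copies, every buyer finds every item in stock, and Observation~\ref{obs:decline} applies to each buyer separately.
\end{proof}

Let $X_i=\sum_j\E[y_{ij}]$, so that $X_i\ge0$ and $\sum_iX_i=\OPT$. The next lemma is the revenue and utility decomposition of \cite{FGL}.

\begin{lemma}\label{lem:fgl}
If the valuations are XOS and the posted prices are fixed at $c_i+q_i$ with $q_i\ge0$, then
\[
\SW\ge\sum_i\E\bigl[(1-\sigma_i)X_i+k_iq_i(2\sigma_i-1)\bigr].
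\]
\end{lemma}
\begin{proof}
We may fix the order. Buyer $j$ could take the available items $i\in O_j$ with $y_{ij}>q_i$. So his utility is at least the sum of $(y_{ij}-q_i)^+$ over the available items. Availability depends only on earlier buyers and is independent of $y_{ij}$. Item $i$ is available with probability at least $\Pr[\sigma_i<1]\ge\E[1-\sigma_i]$. By Observation~\ref{obs:y}, $\sum_j\E(y_{ij}-q_i)^+\ge X_i-k_iq_i$. The buyers' total expected utility is thus at least $\sum_i\E[1-\sigma_i](X_i-k_iq_i)$. The welfare equals their total expected utility plus $\sum_ik_iq_i\E[\sigma_i]$.
\end{proof}

\begin{lemma}\label{lem:master}
If the valuations are XOS, every profile $\p$ satisfies
\[
\SW\ \ge\ \kappa\,\OPT+\sum_i\Bigl(2k_ip_i-\frac{X_i}{z^*}\Bigr)\Bigl(\varphi_i(\p)-\frac12\Bigr).
\]
\end{lemma}
\begin{proof}
Average Lemma~\ref{lem:fgl} over $q_i=p_iZ_i$. The second term becomes $2k_ip_i(\varphi_i-1/2)$. For the first term, $0\le1-\sigma_i\le1$ implies
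\[
z^*(1-\sigma_i)\ge Z_i(1-\sigma_i)-(Z_i-z^*)^+.
\]
We have $\E[Z_i(1-\sigma_i)]=1-\varphi_i$ and $\E(Z_i-z^*)^+=1/2-z^*\kappa$. Hence $\E[1-\sigma_i]\ge\kappa-(\varphi_i-1/2)/z^*$.
\end{proof}

Each error term in Lemma~\ref{lem:master} is a multiple of that seller's marginal profit. It therefore vanishes at an interior best response.

\begin{proof}[Proof of Theorem~\ref{thm:fee}]
By Lemma~\ref{lem:profit}, profits are continuous in $\p$, and $\pi_i$ is decreasing in $p_i$ for $p_i>2V$. We may therefore restrict markups to $[\delta,2V]$. A game with continuous payoffs on compact intervals has a mixed equilibrium, and it has a pure one if each payoff is concave in the player's own strategy \cite{Deb,Gli}. This proves part 1.

Fix a mixed Nash equilibrium, and let $\bar\varphi_i(s)=\E[\varphi_i(s,\p_{-i})]$, which is continuous in $s$. Almost every markup $p_i$ in use is a best response. So $\bar\varphi_i(p_i)\le1/2$, with equality unless $p_i=\delta$. Take expectations in Lemma~\ref{lem:master}, conditioning the $i$th term on $p_i$. That term is $0$ if $p_i>\delta$, and it is at least $-\delta k_i$ if $p_i=\delta$. This proves part 2.

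For part 3, the markup $\delta$ guarantees a profit of at least $-\delta k_i/2$. Given $p_i$, the platform's expected balance on item $i$ is $k_ip_i\bar\varphi_i(p_i)$ minus the seller's expected profit. The first quantity is at least $k_i(p_i-\delta)/2$. The second is at most $k_ip_i/2$, by Lemma~\ref{lem:profit} and $\varphi_i\le1$.
\end{proof}

\begin{corollary}\label{cor:half}
For Bayesian XOS buyers, every Nash equilibrium of the listing rule for $(Z^\epsilon,\delta)$ has $\SW\ge\frac{1-\epsilon}{2}\OPT-\delta K$. No rule that serves buyers irrevocably in a given order, without knowing later valuations, guarantees a fraction above $1/2$.
\end{corollary}
\begin{proof}
The first claim is part 2 of the theorem. The second is the classical prophet inequality example. There is one item, the first buyer has value $1$, and the second has value $1/\gamma$ with probability $\gamma$ and $0$ otherwise. Every such rule has $\SW\le1$, while $\OPT=2-\gamma$.
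\end{proof}

With unlimited supply, the rule thus also avoids the factor $H_m$, which is shown in \cite{BR} to be unavoidable in the basic game.

\subsection{Sellers who do not know the valuations}

Borodin and Rakheja also ask about natural dynamics for uninformed sellers. Suppose the market is repeated, with fresh stock and independent draws in each round. By Lemma~\ref{lem:profit}, $g_i=Z_i\sigma_i-1/2$ is an unbiased estimate of the marginal profit of seller $i$ per unit of stock. She can compute it from her own posted price and sales. Let her start at $p_i=\delta$ and follow this estimate:
\[
p_i\leftarrow\max\{\delta,\ p_i(1+\lambda g_i)\}.
\]
We do not claim that the prices converge, but the welfare guarantee is reached in a number of rounds that depends only on $\epsilon$ and $V/\delta$.

\begin{theorem}\label{thm:learn}
Suppose the buyers are Bayesian XOS, the platform uses $(Z^\epsilon,\delta)$, and every seller follows this update with $\lambda=\epsilon/9$. For every positive integer $T\ge36\epsilon^{-2}\ln(2V/\delta)$, the expected average welfare over the first $T$ rounds is at least $(1/2-\epsilon)\OPT-\delta K$.
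\end{theorem}
\begin{proof}
Fix a seller, and write $p_t,g_t$ for her values in round $t$. We have $-1/2\le g_t\le3/2$. Since $p_t(1+\lambda g_t)\le(1-\lambda/2)p_t+\lambda V$, induction gives $p_t\le2V$. Since $p_t(1+\lambda g_t)\ge\delta(1-\lambda/2)$, we also have $p_{t+1}\le p_t+\lambda p_tg_t+\lambda\delta/2$. Summing and using $p_{T+1}\ge p_1$ gives
\[
\sum_{t\le T}p_tg_t\ge-\delta T/2.
\]
Next, $\ln(p_{t+1}/p_t)\ge\ln(1+\lambda g_t)\ge\lambda g_t-\lambda^2g_t^2$. Summing gives
\[
\sum_{t\le T}g_t\le\frac{\ln(2V/\delta)}{\lambda}+\frac{9\lambda T}{4}\le\frac{\epsilon T}{2}.
\]
Given the past, $g_t$ has mean $\varphi_i-1/2$ at the current profile. Apply Lemma~\ref{lem:master} in each round, take expectations and average over the rounds. As $z^*>1$, the term of seller $i$ averages at least $-\delta k_i-\epsilon X_i/2$. The claim follows from $\kappa\ge(1-\epsilon)/2$.
\end{proof}

\section{Conclusion and Open problems}

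With limited supply, price competition for submodular buyers can lose almost all of the welfare, however the buyers are ordered. Uncertainty about which sellers are present gives a constant guarantee for single copies without costs. A listing fee with random markups gives essentially the best possible guarantee for Bayesian XOS buyers, and it restores pure equilibria in both supply settings of \cite{BR}. Neither remedy clears the market, and both proofs rely on items sometimes going unsold.

Several questions remain. We do not know the exact price of anarchy under uniformly random arrivals, or how it grows with the number of copies. Under the listing rule, pure existence is open for intermediate supplies, where our proof that sales fall with price does not apply. The rule balances its budget only in expectation and at equilibrium, and it requires public costs. It would be good to remove either restriction. Finally, each of our sellers has one product. A seller with several, as in \cite{LOBR}, takes account of the effect of each price on her other sales, and neither of our arguments gives a constant guarantee in that case.

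\appendix
\section{The listing rule for buyers with budgets}\label{app:budget}

Suppose there are no costs, and buyer $j$ takes his best bundle among those with total price at most a budget $B_j$. We measure an allocation by its \emph{liquid welfare} $\sum_j\min\{v_j(S_j),B_j\}$ \cite{DP}. Let $\mathit{LW}$ be its expectation and $\mathit{LOPT}$ its expected maximum.

\begin{theorem}
With budgets and no costs, parts 1 and 3 of Theorem~\ref{thm:fee} hold unchanged. For Bayesian XOS valuations, every Nash equilibrium of the listing rule has $\mathit{LW}\ge(\kappa\,\mathit{LOPT}-\delta K)/2$.
\end{theorem}
\begin{proof}
Observation~\ref{obs:decline} still holds, since withdrawing a declined item or raising its price leaves the chosen bundle affordable and makes no new bundle affordable. Lemma~\ref{lem:profit} and parts 1 and 3 follow as before.

Define $O_j$ from allocations that maximize liquid welfare. Scale the supporting weights so that they sum to $\min\{v_j(O_j),B_j\}$, and let $y_{ij}=x_{ij}$. Then $\sum_iX_i=\mathit{LOPT}$. At posted prices $\mathbf q$, let $T$ be the set of available items $i\in O_j$ with $x_{ij}>q_i$. This set is affordable, so both $v_j(S_j)$ and $B_j$ are at least $\sum_{i\in T}(x_{ij}-q_i)$. Both are also at least the payment of $j$. Hence $2\min\{v_j(S_j),B_j\}$ is at least this sum plus his payment. The proof of Lemma~\ref{lem:fgl} therefore applies with $2\mathit{LW}$ in place of $\SW$, and so do the proofs of Lemma~\ref{lem:master} and of part 2.
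\end{proof}

\end{document}
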